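# COMMON FIXED POINT SETS OF DEMICONTRACTIVE MAPPINGS WITH COMPACT CONVEX VALUES IN SEPARABLE HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the nonempty common fixed point sets of multivalued demicontractive mappings that are defined on a whole separable Hilbert space and have compact convex values. No endpoint condition is imposed. We then show that every such family can be replaced by one mapping with the same fixed points if and only if the dimension is one or infinite. In each finite dimension greater than one, and for each $m\in\mathbb N\cup\{\infty\}$, some compact set requires exactly $m$ mappings. In infinite dimension, one quasi-nonexpansive mapping always suffices, and every nonempty weakly compact set is the fixed point set of a nonexpansive mapping whose values are translates of one compact convex set. As an application, we describe the solution sets of split null point and common fixed point problems with such mappings.

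**Keywords.** Common fixed point set; Endpoint condition; Multivalued demicontractive mapping; Split null point problem; $W$-mapping.

**2020 Mathematics Subject Classification.** 47H04, 47H09, 47H10, 52A30.

## 1. Introduction

In what follows, $H\ne\{0\}$ is a real Hilbert space, separable except in Example 5.2. We write $\mathbb B_r$ for the closed ball of radius $r$ about the origin, $\operatorname{co}$ for the convex hull, $P_K$ for the metric projection onto $K$, and $t_+=\max\{t,0\}$. The nonempty compact convex subsets of $H$ form the family $KC(H)$, and $\mathcal H$ denotes the Pompeiu–Hausdorff distance. For $S:H\to KC(H)$, put $F(S)=\{p:p\in Sp\}$. The *endpoint condition* requires that $Sp=\{p\}$ for every $p\in F(S)$.

Chen and Wang [1], continuing work of Suantai and Jailoka [2], approximate a point of
$$
\Omega=\Big(\bigcap_{i=1}^\infty F(S_i)\Big)\cap\Gamma\cap\Big(\bigcap_{i=1}^\infty F(T_i)\Big).\tag{1.1}
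$$
Here $\Gamma$ is the solution set of a split null point problem, the $T_i$ are strict pseudo-contractions, and the $S_i$ are multivalued demicontractive mappings with the endpoint condition. Their two infinite families are handled differently. The $T_i$ are merged into one nonexpansive mapping $W$ with $F(W)=\bigcap_iF(T_i)$, by the construction of Shimoji and Takahashi [3]. The $S_i$ are kept separate. This suggests the following question.

*Which sets have the form $\bigcap_iF(S_i)$, and can the multivalued family also be replaced by one mapping?*

Under the endpoint condition the intersection is closed and convex [1, Lemma 2.1], so the projection onto it will do. If nonconvex values are allowed, every nonempty closed bounded set is the fixed point set of a constant mapping. We therefore drop the endpoint condition and consider mappings $H\to KC(H)$. The mappings in the examples of [1] are of this type.

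For single-valued mappings, merging a family by convex combination goes back to Bruck [4]; see Cegielski [5] for demicontractions. For one multivalued mapping, Ko [6] gave conditions under which the fixed point set is convex. Ricceri [7] proved that it is an absolute retract for a contraction with closed convex values. Saint Raymond [8] showed that it can be disconnected for a nonexpansive mapping with closed convex values. For relaxed one-sided Lipschitz mappings with a negative constant, Rieger and Weth [9] proved that preimages are weakly sequentially closed, and Eberhard, Mordukhovich and Rieger [10] gave a formula for preimages in $\mathbb R^d$, both under semicontinuity assumptions. These multivalued results give properties or examples of the set belonging to one mapping. We determine all the sets that occur for families, as follows.

- The nonempty common fixed point sets are exactly the sets with a separation property in which a compact convex set of functionals replaces the single functional of the Hahn–Banach theorem (Theorem 3.1).
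- If $\dim H=\infty$, the bounded ones are exactly the nonempty weakly compact sets, and each belongs to one nonexpansive mapping (Theorem 3.2). In this space the disconnectedness found in [8] thus extends to arbitrary weakly compact sets.
- If $\dim H=\infty$, each of them, bounded or not, belongs to one quasi-nonexpansive mapping $S$ with $I-S$ demiclosed at zero (Theorem 3.3).
- If $2\le\dim H<\infty$, the least number of mappings required takes every value in $\mathbb N\cup\{\infty\}$ (Theorem 3.4).

These are existence results. Unlike $W$, the single mapping is constructed from the common fixed point set and is not proposed for computation. Section 2 contains the lemmas, Section 3 the theorems, and Section 4 the applications. The examples in Section 5 show that two of our restrictions are necessary.

## 2. Preliminaries

**Definition 2.1.** A mapping $S:H\to KC(H)$ is

(i) *nonexpansive* if $\mathcal H(Sx,Sy)\le\|x-y\|$ for all $x,y\in H$;

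(ii) *$k$-demicontractive*, where $0\le k<1$, if $F(S)\neq\emptyset$ and
$$
\mathcal H(Sx,Sp)^2\le\|x-p\|^2+k\,d(x,Sx)^2,\qquad x\in H,\ p\in F(S);
$$

(iii) *quasi-nonexpansive* if it is $0$-demicontractive.

We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Sx_n)\to0$ imply $x\in F(S)$. This holds for every nonexpansive $S:H\to KC(H)$, by a theorem of Lami Dozo [11].

The support function of $K\in KC(H)$ is $\sigma_K(v)=\max_{z\in K}\langle z,v\rangle$. It is sublinear. It is also weakly sequentially continuous, because a weakly convergent sequence of functionals converges uniformly on compact sets. We use the standard formula
$$
\mathcal H(K,K')=\sup_{\|v\|=1}|\sigma_K(v)-\sigma_{K'}(v)|.\tag{2.1}
$$

**Definition 2.2.** A nonempty set $M\subset H$ is *compactly separated* if, for every $x\notin M$, there is $Z\in KC(H)$ such that
$$
0\notin Z\quad\text{and}\quad\inf_{p\in M}\sigma_Z(p-x)>0.\tag{2.2}
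$$

Nonempty closed convex sets have this property, with $Z$ a singleton. The property is preserved by nonempty intersections.

**Lemma 2.1.** *(i) A compactly separated set is weakly sequentially closed.*

*(ii) Let $\dim H<\infty$. A nonempty closed set $M$ is compactly separated if and only if every $x\notin M$ is the vertex of a nonempty open cone disjoint from $M$. For compact $M$, it is equivalent that every $x\notin M$ be the origin of a ray disjoint from $M$.*

*Proof.* (i) If $p_n\in M$ and $p_n\rightharpoonup x$, then $\sigma_Z(p_n-x)\to0$ for every $Z\in KC(H)$. So (2.2) fails, and $x\in M$.

(ii) If (2.2) holds, take the cone $x+\{v:\sigma_Z(v)<0\}$, which is nonempty because $0\notin Z$. Conversely, an open cone at $x$ that misses $M$ yields a unit vector $u$ and $\rho\in(0,1)$ such that
$$
\langle u,p-x\rangle\le\rho\|p-x\|,\qquad p\in M.
$$
If $M$ is compact, a ray yields the same inequality. For $\rho<\rho'<1$ and $Z=-u+\mathbb B_{\rho'}$, we get $\sigma_Z(p-x)\ge(\rho'-\rho)d(x,M)>0$. □

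The ray property is known in generalized convexity as $1$-semiconvexity; see Zelinskii [12]. Part (i) of the next lemma is a demicontractive counterpart of the outer estimate in [10, Lemma 3].

**Lemma 2.2.** *Let $S:H\to KC(H)$ be $k$-demicontractive and $x\notin F(S)$. Put $d=d(x,Sx)$ and $v=(x-P_{Sx}x)/d$. For every $p\in F(S)$,*

*(i) $\sigma_{Sx-x}(p-x)\ge(1-k)d^2/2$;*

*(ii) $\sigma_{Sp}(v)-\langle x,v\rangle\le\sqrt{\|x-p\|^2+kd^2}-d<\|x-p\|$.*

*Consequently, $F(S)$ is compactly separated and misses the ray $x+[0,\infty)v$.*

*Proof.* Since $p\in Sp$, there is $z\in Sx-x$ with $\|x+z-p\|^2\le\|x-p\|^2+kd^2$. Thus
$$
2\langle z,p-x\rangle\ge\|z\|^2-kd^2\ge(1-k)d^2,
$$
which is (i). Assertion (ii) follows from $\sigma_{Sx}(v)=\langle x,v\rangle-d$ and (2.1).

By (i), the set $Z=Sx-x$ satisfies (2.2) for $M=F(S)$. By (ii) and $p\in Sp$, we have $\langle p-x,v\rangle<\|p-x\|$, so $p$ is not on the ray. □

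The next lemma replaces the endpoint condition by a one-sided condition at one fixed point.

**Lemma 2.3.** *Let $S:H\to KC(H)$ be $k$-demicontractive and $p,q\in F(S)$. If $\sigma_{Sp-p}(q-p)\le0$, then $[p,q]\subset F(S)$.*

*Proof.* Suppose not, and put $e=(q-p)/\|q-p\|$. The set $F(S)$ is closed by Lemmas 2.1 and 2.2. Hence there is $b>0$ such that $p+be\in F(S)$, while $x=p+te\notin F(S)$ for all $t<b$ close to $b$. Write $d=d(x,Sx)>0$. Lemma 2.2(i), applied to $p+be$, gives
$$
\sigma_{Sx-x}(e)\ge\frac{(1-k)d^2}{2(b-t)}.
$$
The hypothesis and (2.1) give
$$
\sigma_{Sx-x}(e)\le\mathcal H(Sx,Sp)-t\le\sqrt{t^2+kd^2}-t\le\frac{kd^2}{2t}.
$$
Therefore $(1-k)t\le k(b-t)$, which is false for $t$ close to $b$. □

**Lemma 2.4.** *Let $\dim H<\infty$, and let $G$ be closed and star-shaped about $c\in G$. There is a nonexpansive $S:H\to KC(H)$ with $F(S)=G$ and $Sc=\{c\}$.*

*Proof.* We may take $c=0$. Define $Sy=\operatorname{co}(G\cap\mathbb B_{\|y\|})$. Radial projection shows that $\mathcal H(G\cap\mathbb B_r,G\cap\mathbb B_s)\le|r-s|$. Taking convex hulls does not increase this distance, so $S$ is nonexpansive. Since $y$ is an extreme point of $\mathbb B_{\|y\|}$, it belongs to $Sy$ exactly when $y\in G$. □

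We need one further mapping, which fixes every point of $H$. Choose a dense sequence $\{a_j\}$ in $H$ and numbers $\beta_j>0$ with $\sum_j\beta_j=1$ and $\sum_j\beta_j\|a_j\|^2<\infty$. Put $\bar a=\sum_j\beta_ja_j$ and $\alpha=\sum_j\beta_j\|a_j\|$, and define
$$
Ey=\Big\{\sum_j\beta_jz_j:\ z_j\in[y,a_j]\text{ for all }j\Big\}.
$$
This set is a sum of segments, that is, a zonoid. Its support function is
$$
\sigma_{Ey}(v)=\sum_j\beta_j\max\{\langle y,v\rangle,\langle a_j,v\rangle\}.\tag{2.3}
$$

**Lemma 2.5.** *(i) The mapping $E:H\to KC(H)$ is nonexpansive, and $y,\bar a\in Ey\subset\mathbb B_{\|y\|+\alpha}$.*

*(ii) If $L$ and $L'$ are disjoint weakly compact sets, there is $\varepsilon>0$ such that*
$$
\mathcal H(Ex,Ep)\le\|x-p\|-\varepsilon,\qquad x\in L,\ p\in L'.
$$

*(iii) For all $r,\delta>0$ there is $R>0$ such that*
$$
\|z-y\|^2\le\|p-y\|^2+\delta\qquad\text{whenever }\|p\|>R,\ z\in Ep,\ y\in\mathbb B_r.
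$$

*Proof.* (i) The set $Ey$ is a continuous affine image of $[0,1]^{\mathbb N}$, so it is compact and convex. Nonexpansiveness follows from (2.1) and (2.3). The other assertions follow from the definition.

(ii) Otherwise there are $x_n\in L$, $p_n\in L'$ and unit vectors $v_n$ such that
$$
\|x_n-p_n\|-\tfrac1n\le\Delta_n:=|\sigma_{Ex_n}(v_n)-\sigma_{Ep_n}(v_n)|.
$$
Put $s_n=\langle x_n-p_n,v_n\rangle$. By (2.3), $\Delta_n\le|s_n|\le\|x_n-p_n\|$. Pass to a subsequence along which
$$
x_n\rightharpoonup x\in L,\quad p_n\rightharpoonup p\in L',\quad v_n\rightharpoonup v,\quad s_n\to s,\quad\|x_n-p_n\|\to\ell.
$$
Then $\Delta_n\to\ell=|s|$, and $\ell\ge\|x-p\|>0$. Moreover,
$$
\|x_n-p_n-s_nv_n\|^2=\|x_n-p_n\|^2-s_n^2\to0.
$$
Hence $x-p=sv$, and so $v\ne0$.

By density, there is $j$ with $\langle a_j,v\rangle>\sup\{\|y\|:y\in L\cup L'\}$. For large $n$, the $j$th terms of the series for $\sigma_{Ex_n}(v_n)$ and $\sigma_{Ep_n}(v_n)$ coincide. Therefore $\Delta_n\le(1-\beta_j)\|x_n-p_n\|$, which contradicts $\Delta_n\to\ell>0$.

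(iii) By convexity of the squared norm,
$$
\|z-y\|^2\le\sum_j\beta_j\max\{\|p-y\|^2,\|a_j-y\|^2\}
\le\|p-y\|^2+\sum_{\|a_j\|\ge\|p\|-2r}\beta_j(\|a_j\|+r)^2.
$$
The last sum tends to zero as $\|p\|\to\infty$. □

## 3. Main Results

We first identify the common fixed point sets, and then count the mappings needed to represent them.

**Theorem 3.1.** *For a nonempty subset $M$ of a separable Hilbert space $H$, the following are equivalent:*

*(i) $M$ is the common fixed point set of a family of demicontractive mappings $H\to KC(H)$;*

*(ii) $M$ is compactly separated;*

*(iii) $M$ is the common fixed point set of a sequence of nonexpansive mappings $H\to KC(H)$.*

**Remark 3.1.** The family in (i) may have any cardinality, and its demicontractivity constants need not be bounded away from $1$.

*Proof.* Clearly (iii) implies (i), and Lemma 2.2 shows that (i) implies (ii). Assume (ii). If $M=H$, use the identity mapping. Otherwise fix $x\notin M$.

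**Step 1.** *There is an open convex cone that contains $x$ and misses $M$.*

Take $Z$ as in (2.2), rescaled so that $Z\subset\mathbb B_1$, and let $c>0$ be the infimum there. A small positive multiple $b$ of $P_Z0$ satisfies $0<\langle z,b\rangle\le c$ for all $z\in Z$. Put
$$
a=x+b,\qquad V_x=\{y:\sigma_Z(y-a)<0\}.
$$
Then $V_x$ is open and contains $x$. It misses $M$, since $\sigma_Z(p-a)\ge\sigma_Z(p-x)-\sigma_Z(b)\ge0$ for $p\in M$.

**Step 2.** *The complement of $V_x$ is the fixed point set of a nonexpansive mapping.*

For $z\in Z$, let $T_zy=y+\langle z,a-y\rangle_+z$. This is a convex combination, with weights $1-\|z\|^2$ and $\|z\|^2$, of $I$ and the projection onto $\{y:\langle z,y-a\rangle\ge0\}$. So $T_z$ is nonexpansive, and hence so is
$$
Sy=\overline{\operatorname{co}}\{T_zy:z\in Z\}.
$$
The values of $S$ are compact by Mazur's theorem.

If $y\notin V_x$, then $T_zy=y$ for some $z\in Z$, so $y\in Sy$. If $y\in V_x$, then $\eta:=\min_{z\in Z}\langle z,a-y\rangle>0$, and $\langle y'-y,a-y\rangle\ge\eta^2$ for all $y'\in Sy$. Thus $F(S)=H\setminus V_x$.

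By separability, countably many of the sets $V_x$ cover $H\setminus M$. This proves (iii). □

**Theorem 3.2.** *Let $H$ be separable and infinite-dimensional, and let $M\subset H$ be nonempty and weakly compact. There are $Q\in KC(H)$ and $T:H\to H$ such that the mapping $Sx=Tx+Q$ satisfies*
$$
F(S)=M\quad\text{and}\quad\mathcal H(Sx,Sy)<\|x-y\|\quad(x\ne y).
$$
*In particular, a nonempty bounded subset of $H$ is compactly separated if and only if it is weakly compact.*

*Proof.* Let $\{e_j\}$ be an orthonormal basis, and define a linear operator by $De_j=2^{-j}e_j$. It is compact, self-adjoint and injective, and $\|D\|\le1$. Choose a unit vector $w\notin D(H)$ and a radius $R$ with $M\subset\mathbb B_R$. Put
$$
\varphi(x)=\tfrac12d(Dx,D(M)),\qquad Tx=x-D\big(Dx-\varphi(x)w\big),\qquad Q=D^2(\mathbb B_R).
$$
The sets $Q$ and $D(M)$ are norm compact. In particular, $\varphi(x)=0$ exactly when $x\in M$.

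Since $D$ is injective, $x\in Tx+Q$ if and only if $D(x-b)=\varphi(x)w$ for some $b\in\mathbb B_R$. By the choice of $w$, this means $\varphi(x)=0$ and $x=b$. Hence $F(S)=M$.

For $h=x-y$ and $\delta=\varphi(x)-\varphi(y)$ we have $|\delta|\le\frac12\|Dh\|$. Therefore
$$
\begin{aligned}
\|Tx-Ty\|^2&\le\|h\|^2-2\langle Dh,Dh-\delta w\rangle+\|Dh-\delta w\|^2\\
&=\|h\|^2-\|Dh\|^2+\delta^2\le\|h\|^2-\tfrac34\|Dh\|^2.
\end{aligned}
$$
As $\mathcal H(Sx,Sy)=\|Tx-Ty\|$, the strict inequality follows. The last assertion follows from Lemmas 2.1(i) and 2.2. □

For unbounded sets, one nonexpansive mapping is not always enough (Example 5.1). One quasi-nonexpansive mapping is.

**Theorem 3.3.** *Let $H$ be separable and infinite-dimensional, and let $M\subset H$ be compactly separated. There is a quasi-nonexpansive $S:H\to KC(H)$ such that $F(S)=M$ and $I-S$ is demiclosed at zero.*

*Proof.* We may assume $M\ne H$. We shall keep $S=E$ on $M$ and modify $E$ outside $M$. By Lemma 2.1(i), every set $M\cap\mathbb B_R$ is weakly compact. In Steps 1–4, fix $r\in\mathbb N$ and $x_0\in\mathbb B_r\setminus M$.

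**Step 1.** *Near $x_0$, there is room to enlarge $Ex$.*

Choose $Z_0\in KC(H)$ and $c>0$ such that $0\notin Z_0$ and $\sigma_{Z_0}(p-x_0)\ge2c$ for all $p\in M$. The set
$$
L=\{x\in\mathbb B_r:\sigma_{Z_0}(x-x_0)\le c\}
$$
is weakly compact and contains $x_0$. By sublinearity,
$$
\sigma_{Z_0}(p-x)\ge c,\qquad x\in L,\ p\in M.\tag{3.1}
$$
In particular, $L\cap M=\emptyset$. We claim that, for some $\varepsilon_0\in(0,1]$,
$$
Ex+\mathbb B_{\varepsilon_0}\subset Ep+\mathbb B_{\|x-p\|},\qquad x\in L,\ p\in M.\tag{3.2}
$$
Indeed, put $R_0=2r+2\alpha+1$. If $\|p\|>R_0$ and $z\in Ex$, then Lemma 2.5(i) gives
$$
d(z,Ep)\le\|z-\bar a\|\le r+2\alpha\le\|x-p\|-1.
$$
For the remaining $p$, apply Lemma 2.5(ii) to $L$ and $M\cap\mathbb B_{R_0}$.

**Step 2.** *A small copy of $Z_0$ takes care of the distant points of $M$.*

Let $\mu=\max_{z\in Z_0}\|z\|$. Choose $t>0$ with $t\mu\le\varepsilon_0$ and $t\mu^2\le c$, and put $Z=tZ_0$. By (3.1), for $x\in L$ and $p\in M$ there is $z\in Z$ with
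$$
\|x+z-p\|^2\le\|x-p\|^2-2tc+t^2\mu^2\le\|x-p\|^2-tc.
$$
Since $x+z\in\mathbb B_{r+1}$, Lemma 2.5(iii) with $\delta=tc$ provides $R$ such that
$$
Ep\subset x+Z+\mathbb B_{\|x-p\|},\qquad x\in L,\ p\in M\setminus\mathbb B_R.\tag{3.3}
$$

**Step 3.** *A small translate of $Ex$ takes care of the other points of $M$.*

By Lemma 2.5(ii), there is $\varepsilon\in(0,\varepsilon_0]$ such that
$$
\mathcal H(Ex,Ep)\le\|x-p\|-\varepsilon,\qquad x\in L,\ p\in M\cap\mathbb B_R.\tag{3.4}
$$
The linear span $Y$ of the compact set $Z\cup(Ex_0-x_0)$ is a countable union of compact sets. Since $\dim H=\infty$, Baire's theorem gives $Y\ne H$. Choose $w\notin Y$ with $\|w\|\le\varepsilon$, and define
$$
\widetilde Sx=\operatorname{co}\big((x+Z)\cup(Ex+w)\big)\in KC(H),\qquad x\in L.
$$
Let $x\in L$ and $p\in M$. Since $x\in Ex$, we have $\widetilde Sx\subset Ex+\mathbb B_{\varepsilon_0}$, and so $\widetilde Sx\subset Ep+\mathbb B_{\|x-p\|}$ by (3.2). Also $Ep\subset\widetilde Sx+\mathbb B_{\|x-p\|}$, by (3.3) if $\|p\|>R$ and by (3.4) otherwise. Thus
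$$
\mathcal H(\widetilde Sx,Ep)\le\|x-p\|,\qquad x\in L,\ p\in M.\tag{3.5}
$$

**Step 4.** *The distance $d(x,\widetilde Sx)$ is bounded away from zero on a weak neighborhood of $x_0$ in $\mathbb B_r$.*

Suppose $x_0\in\widetilde Sx_0$. Then $0=(1-\lambda)z+\lambda(y+w)$ for some $z\in Z$, $y\in Ex_0-x_0$ and $\lambda\in[0,1]$. If $\lambda=0$, then $0\in Z$. If $\lambda>0$, then $w\in Y$. Both are impossible.

Hence there are a unit vector $u$ and $\eta>0$ with $\sigma_{\widetilde Sx_0-x_0}(u)\le-2\eta$. By (2.3),
$$
\sigma_{\widetilde Sx-x}(u)=\max\Big\{\sigma_Z(u),\ \langle w,u\rangle+\sum_j\beta_j\langle a_j-x,u\rangle_+\Big\}.
$$
This differs from its value at $x_0$ by at most $|\langle x-x_0,u\rangle|$. Therefore $d(x,\widetilde Sx)\ge\eta$ on
$$
U=\{x\in\mathbb B_r:\sigma_{Z_0}(x-x_0)<c,\ |\langle x-x_0,u\rangle|<\eta\}\subset L.
$$
The weak topology of $\mathbb B_r$ is compact and metrizable, and $U$ is an open neighborhood of $x_0$ in this topology.

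**Step 5.** *The local mappings can be assembled.*

For each $r\in\mathbb N$, select countably many of the sets $U$ that cover $\mathbb B_r\setminus M$. List all the selected sets, for all $r$, as $U_1,U_2,\dots$, with corresponding mappings $\widetilde S_n$ and constants $\eta_n$. Their union is $H\setminus M$. Define
$$
Sx=\begin{cases}Ex,&x\in M,\\ \widetilde S_nx,&x\in U_n\setminus(U_1\cup\dots\cup U_{n-1}).\end{cases}
$$
By Step 4, $F(S)=M$. By (3.5) and Lemma 2.5(i), $S$ is quasi-nonexpansive.

Finally, let $x_i\rightharpoonup x\notin M$, and choose $r\in\mathbb N$ so that $\mathbb B_r$ contains the sequence. One of the sets selected for this $r$, say $U_N$, contains $x$. Then $x_i\in U_N$ for large $i$, and so
$$
d(x_i,Sx_i)\ge\min\{\eta_1,\dots,\eta_N\}>0.
$$
Hence $I-S$ is demiclosed at zero. □

In the next theorem, $m=\infty$ refers to a countably infinite family.

**Theorem 3.4.** *Let $2\le\dim H<\infty$ and $m\in\mathbb N\cup\{\infty\}$. There is a nonempty compact set $M\subset H$ that is the common fixed point set of $m$ nonexpansive mappings $H\to KC(H)$, but not of fewer than $m$ demicontractive mappings $H\to KC(H)$.*

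*Proof.* Let $J=\{j\in\mathbb N:j\le m\}$. We remove $m$ sequences of thin tunnels from the unit ball.

**Step 1.** *Construction of the tunnels.*

In a two-dimensional subspace, choose unit vectors $u_j,q_j$ $(j\in J)$ whose respective polar angles $\phi_j,\psi_j$ satisfy
$$
0<\phi_1<\psi_1<\phi_2<\psi_2<\dots<\pi/2.
$$
For $j\in J$ and $n\in\mathbb N$, put
$$
x_{j,n}=2^{-n}q_j,\qquad L_{j,n}=\{(1+t)x_{j,n}+tu_j:0\le t\le3\}.
$$
The segment $L_{j,n}$ lies in the sector spanned by $u_j$ and $q_j$, and it misses $[0,3u_j]\cup\{q_j\}$. For fixed $j$, these segments are pairwise disjoint and accumulate only on $[0,3u_j]$. Each sector meets the closure of the union of the other sectors at most at $0$. Thus $L_{j,n}$ has positive distance $\delta_{j,n}$ from
$$
\{0\}\cup\{q_l:l\in J\}\cup\bigcup_{(l,n')\ne(j,n)}L_{l,n'}.
$$
Clearly $\delta_{j,n}\le2^{-n}$. Put $r_{j,n}=\delta_{j,n}/10$, and define the open sets
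$$
O_{j,n}=\{(1+t)y+tu_j:\|y-x_{j,n}\|<r_{j,n},\ t\ge0\}.
$$
For such $y$ we have $\|y+u_j\|>1/2$, because $\|x_{j,n}+u_j\|\ge1$. If $z=(1+t)y+tu_j$ lies in $\mathbb B_1$, then $(1+t)\|y+u_j\|=\|z+u_j\|\le2$, so $t\le3$. Consequently,
$$
O_{j,n}\cap\mathbb B_1\subset L_{j,n}+\mathbb B_{4r_{j,n}}.\tag{3.6}
$$
The sets $O_{j,n}\cap\mathbb B_1$ are therefore pairwise disjoint and contain neither $0$ nor any $q_l$. Define
$$
G_j=\mathbb B_1\setminus\bigcup_nO_{j,n},\qquad M=\bigcap_{j\in J}G_j.
$$
Then $M$ is compact, contains $0$ and all $q_j$, and contains no $x_{j,n}$.

**Step 2.** *$m$ nonexpansive mappings suffice.*

The set $O_{j,n}$ misses $-u_j$ and is mapped into itself by every dilation with center $-u_j$ and ratio at least $1$. Hence $G_j$ is star-shaped about $-u_j$. Apply Lemma 2.4 to each $G_j$.

**Step 3.** *Let $S$ be demicontractive with $M\subset F(S)$. If $x_{j,n}\notin F(S)$ for infinitely many $n$, then $\sigma_{S0}(u_j)\le0$.*

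For these $n$, Lemma 2.2 gives unit vectors $v_n$ such that the ray $x_{j,n}+[0,\infty)v_n$ misses $M$ and, on taking $p=0$,
$$
\sigma_{S0}(v_n)\le2\|x_{j,n}\|.\tag{3.7}
$$
The segment $x_{j,n}+[0,\frac12]v_n$ lies in $\mathbb B_1\setminus M$, which is the disjoint union of the relatively open sets $O_{l,n'}\cap\mathbb B_1$. Being connected, the segment lies in $O_{j,n}$. By (3.6), every cluster point $v$ of $\{v_n\}$ satisfies $v/2\in[0,3u_j]$. Since $\|v\|=1$, we get $v=u_j$. Now pass to the limit in (3.7).

**Step 4.** *Fewer mappings do not suffice.*

Suppose $M=\bigcap_{i=1}^NF(S_i)$, where $N<m$ and the $S_i$ are demicontractive. For each $j\in J$ there is an index $i(j)$ such that $x_{j,n}\notin F(S_{i(j)})$ for infinitely many $n$. Choose $j<l$ with $i(j)=i(l)$, and call the corresponding mapping $S$.

By Step 3, $\sigma_{S0}(u_j)\le0$ and $\sigma_{S0}(u_l)\le0$. Since $q_j$ is a positive combination of $u_j$ and $u_l$, we obtain $\sigma_{S0}(q_j)\le0$. Lemma 2.3 now gives $[0,q_j]\subset F(S)$. This segment contains every $x_{j,n}$, which contradicts the choice of $i(j)$. □

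**Corollary 3.1.** *For a nonzero separable Hilbert space $H$, the following are equivalent:*

*(i) for every sequence of demicontractive mappings $S_i:H\to KC(H)$ with a common fixed point, there is a demicontractive $S:H\to KC(H)$ with $F(S)=\bigcap_iF(S_i)$;*

*(ii) $\dim H=1$ or $\dim H=\infty$.*

*Proof.* If $\dim H=1$, then $M=\bigcap_iF(S_i)$ is a closed interval by Theorem 3.1 and Lemma 2.1, and we take $Sx=\{P_Mx\}$. If $\dim H=\infty$, use Theorems 3.1 and 3.3. In the remaining dimensions, Theorem 3.4 with $m=2$ shows that (i) fails. □

## 4. Applications

We return to (1.1). Let $H_1$ and $H_2$ be real Hilbert spaces with $H_1$ separable. We call the following data *admissible*:

- a bounded linear operator $A:H_1\to H_2$ and maximal monotone operators $B_1$ on $H_1$ and $B_2$ on $H_2$, which define $\Gamma=\{x\in B_1^{-1}0:Ax\in B_2^{-1}0\}$;
- strict pseudo-contractions $T_i:H_1\to H_1$;
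- demicontractive mappings $S_i:H_1\to KC(H_1)$ with $I-S_i$ demiclosed at zero.

This is the setting of [1, Theorem 3.1] on the whole space, with compact convex values and without the endpoint condition.

**Theorem 4.1.** *A nonempty set $M\subset H_1$ is the solution set $\Omega$ for some admissible data if and only if it is compactly separated. The nonempty bounded solution sets are exactly*

*(i) the nonempty compact sets whose complement is a union of rays, if $\dim H_1<\infty$;*

*(ii) the nonempty weakly compact sets, if $\dim H_1=\infty$.*

*Proof.* The sets $\Gamma$ and $F(T_i)$ are closed and convex. So a nonempty $\Omega$ is compactly separated by Lemma 2.2. Conversely, take $B_1=0$, $B_2=0$, $T_i=I$, and the nonexpansive mappings of Theorem 3.1(iii), for which demiclosedness holds by [11]. Assertions (i) and (ii) follow from Lemma 2.1 and Theorem 3.2. □

In particular, every nonempty compact metric space embeds in $\ell_2$ and is therefore homeomorphic to a solution set $\Omega$. By Theorem 3.2, a single mapping $S$ with $\mathcal H(Sx,Sy)<\|x-y\|$ for $x\ne y$ is enough for this. For a contraction, by contrast, the fixed point set is an absolute retract [7].

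In finite dimension, one common endpoint removes the obstruction of Theorem 3.4.

**Theorem 4.2.** *Let $\dim H<\infty$ and $c\in M\subset H$. Then $M$ is the common fixed point set of a family of demicontractive mappings $S_i:H\to KC(H)$ with $S_ic=\{c\}$ for all $i$ if and only if $M$ is closed and star-shaped about $c$. In that case one nonexpansive mapping suffices.*

*Proof.* Each $F(S_i)$ is closed, and Lemma 2.3 with $p=c$ shows that it is star-shaped about $c$. The same then holds for the intersection. The converse is Lemma 2.4. □

## 5. Examples

The first example shows that the mapping in Theorem 3.3 cannot always be continuous, and hence cannot always be nonexpansive.

**Example 5.1.** Let $H$ be separable and infinite-dimensional. Let $\Pi$ be a two-dimensional subspace, let $e\in\Pi$ be a unit vector, and put
$$
M=\{e,-e\}+\Pi^\perp.
$$
Then $M$ is compactly separated, but it is not the fixed point set of any $\mathcal H$-continuous demicontractive mapping $S:H\to KC(H)$.

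Indeed, Lemma 2.1(ii), applied to $\{e,-e\}$ in $\Pi$, supplies sets $Z\subset\Pi$ that satisfy (2.2) for $M$. Suppose that $S$ exists. For $x$ on the circle $\{x\in\Pi:\|x-e\|=1\}$, take $d$ and $v=v(x)$ from Lemma 2.2, and put $g(x)=P_\Pi v(x)$. The continuity of $S$ implies that of $x\mapsto P_{Sx}x$, and hence that of $g$.

If $g(x)=0$, then $e+tv\in M$ for all $t>0$. Lemma 2.2(ii) then gives
$$
t+d\le\sqrt{t^2+\|x-e\|^2+kd^2},
$$
which fails for large $t$. If $g(x)=s(a-x)$ with $s>0$ and $a\in\{e,-e\}$, then $x+v/s\in M$, again contrary to Lemma 2.2.

So, for both choices of $a$, the straight-line homotopy from $g(x)$ to $x-a$ avoids $0$. But along the circle, $x-e$ has winding number $1$ and $x+e$ has winding number $0$. This is a contradiction.

The second example shows that separability is needed in Theorems 3.1–3.3.

**Example 5.2.** Let $\{e_\gamma\}$ be an uncountable orthonormal set in a Hilbert space $H$, and put $M=\{0\}\cup\{e_\gamma\}$. Then $M$ is weakly compact and compactly separated, but it is not the common fixed point set of countably many demicontractive mappings $S_i:H\to KC(H)$.

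Every weak neighborhood of $0$ contains all but finitely many $e_\gamma$, so $M$ is weakly compact. Hence, for $x\notin M$, there is a finite-dimensional subspace $\Pi$ with $\inf_{p\in M}\|P_\Pi(p-x)\|>0$. Since $M$ is bounded, (2.2) holds with $Z=(\mathbb B_1\cap\Pi)+w$ for any sufficiently small nonzero $w\perp\Pi$.

Now suppose that $M\subset\bigcap_iF(S_i)$. The set $\bigcup_iS_i0$ is separable, so some $e_\gamma$ is orthogonal to it. Lemma 2.3, whose proof does not use separability, gives $[0,e_\gamma]\subset\bigcap_iF(S_i)$. Thus the intersection is larger than $M$.

## References

[1] S. Chen, Y. Wang, A self-adaptive inertial algorithm for solving split null point problems and common fixed point problems, Appl. Set-Valued Anal. Optim. 5 (2023), 49–68.

[2] S. Suantai, P. Jailoka, A self-adaptive algorithm for split null point problems and fixed point problems for demicontractive multivalued mappings, Acta Appl. Math. 170 (2020), 883–901.

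[3] K. Shimoji, W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, Taiwanese J. Math. 5 (2001), 387–404.

[4] R.E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc. 179 (1973), 251–262.

[5] A. Cegielski, Strict pseudocontractions and demicontractions, their properties and applications, arXiv:2307.07337.

[6] H.M. Ko, Fixed point theorems for point-to-set mappings and the set of fixed points, Pacific J. Math. 42 (1972), 369–379.

[7] B. Ricceri, Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes, Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. (8) 81 (1987), 283–286.

[8] J. Saint Raymond, Fixed points for non-expansive set-valued mappings, Le Matematiche 74 (2019), 321–336.

[9] J. Rieger, T. Weth, On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces, arXiv:1501.00380.

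[10] A.C. Eberhard, B.S. Mordukhovich, J. Rieger, Explicit formula for preimages of relaxed one-sided Lipschitz mappings with negative Lipschitz constants, arXiv:1902.01498.

[11] E. Lami Dozo, Multivalued nonexpansive mappings and Opial's condition, Proc. Amer. Math. Soc. 38 (1973), 286–292.

[12] Yu.B. Zelinskii, Generalized convex envelopes of sets and the problem of shadow, J. Math. Sci. 211 (2015), 710–717.
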